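\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Asm}{Assumption}
\newtheorem{Defn}{Definition}
\newtheorem{paRem}{Remark}
\newenvironment{Rem}{\begin{paRem}\rm}{\end{paRem}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\Bs}{\mathbf{s}}
\newcommand{\Bc}{\mathbf{c}}
\newcommand{\Bh}{\mathbf{h}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\GSg}{\boldsymbol{\Sigma}}
\newcommand{\GLm}{\boldsymbol{\Lambda}}
\newcommand{\gup}{\boldsymbol{\upsilon}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\T}{^{\intercal}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\feop}{\hfill\rule{1.5mm}{1.5mm}\medskip}
\newcommand{\seeapp}[1]{\noindent{\bf Proof:} See Appendix \ref{#1}.\feop}

\begin{document}

\title{Amplitude constrained input design for Wiener models\\
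is NP-hard to approximate from degree three on}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the polynomial nonlinearities for which the D-optimal input
of a Wiener model can be approximated within a constant factor in
polynomial time. The nonlinearity is fixed, the linear subsystem is a
finite impulse response filter of arbitrary order $n$, and every stationary
input of amplitude at most one is allowed. For degree at most two, an
explicit input has efficiency bounded below independently of the filter.
For every nonlinearity of degree three or more, no polynomial time method
that returns an input with efficiently computable moments can guarantee a
constant efficiency, unless $\mathrm{P}=\mathrm{NP}$. It cannot even
guarantee $2^{-(\log n)^{1-\delta}}$, for any $\delta>0$, unless NP has
quasi-polynomial time algorithms. The negative results also hold for the
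rational model structure. The link between the two cases is a two-sided
bound that extends the Gaussian determinant formula of Mahata and
Schoukens to the design over all bounded inputs.

\medskip\noindent
{\bf Keywords:} Wiener model identification, Input design, Information
matrix, Determinant, Hardness of approximation.
\end{abstract}

\section{Introduction}

This paper studies how closely a polynomial time method can approach the
optimal input for identifying a Wiener model. The linear subsystem has
arbitrary order $n$, and the nonlinearity is a fixed polynomial. The input
can be any stationary process of amplitude at most one.

The question comes from the gap between linear and nonlinear experiment
design. For a linear model the information matrix $\bJ$ is affine in the
input spectrum, and power constrained design is a convex problem
\cite{Jansson}. Under an amplitude constraint, semidefinite relaxation
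with random rounding still delivers in expectation $2/\pi$ of the
information \cite{Manchester}. For a Wiener model $\bJ$ involves higher
order moments, and the literature has taken two main routes. The
multi-level methods \cite{Larsson,Valenzuela,Forgione,DeCock} assign a
weight to every input subsequence. They are convex, but their size is
exponential in the memory of the system. The other route is to use
Gaussian inputs only \cite{Gevers}. Mahata and Schoukens \cite{MS} found
$\bJ$ and $\det\bJ$ in closed form for such inputs, and this led to
tractable designs with Gaussian inputs and their mixtures \cite{MSD}.
These designs are optimal within their own class. General nonlinear
designs are otherwise computed by numerical search
\cite{Umenberger,Roadmap}. To our knowledge it has remained open whether
some method is both tractable and provably close to the best of all
bounded inputs.

We show that the answer depends on the degree $\ell$ of the true
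nonlinearity. Let the linear subsystem have a finite impulse response
(FIR). If $\ell\le2$, an explicit input is D-optimal up to a constant
factor. If $\ell\ge3$, it is NP-hard to achieve any constant factor. Hence,
unless $\mathrm{P}=\mathrm{NP}$, no tractable restriction of the input
class, Gaussian or otherwise, can be uniformly near-optimal for a cubic
Wiener model. For $\ell\ge3$ the explicit input still has efficiency at
least a constant times $n^{-(\ell-2)/(\ell-1)}$.

The closest earlier complexity results that we know concern $p$-norms of
unstructured matrices \cite{Hendrickx,Bhaskara,Bhattiprolu}. They do not
apply here, because a Wiener model offers only one scalar time invariant
filter, and its input must be bounded and stationary. We borrow three ideas
from that literature: a test which favors a single term over a sum of terms
\cite{Briet}, composition with an embedding of Euclidean space in $L^p$
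\cite{Bhattiprolu}, and amplification by tensor products \cite{Bhaskara}.
The work lies in carrying these out inside one filter, and in passing from
the gain of that filter to the information matrix.

\section{The optimal determinant and its approximation}

Section \ref{SETUP} fixes the model and the design problem, following
\cite{MS}. Section \ref{MAIN} states the results. We first reduce the
determinant to a scalar index. We then use this index both to construct
inputs and to prove hardness.

\subsection{Model parameterization and admissible inputs}
\label{SETUP}

The noise free output is $\wp(w(t))$, where $w=Gu$ and
\[
G=\frac{B}{A}=\frac{g_0+g_1z^{-1}+\cdots+g_nz^{-n}}
{1+a_1z^{-1}+\cdots+a_nz^{-n}},
\qquad \wp(w)=\sum_{k=0}^m\alpha_kw^k,\qquad n\ge1 .
\]
It is measured in white Gaussian noise of unit variance. In the
\emph{rational structure} all $d=2n+1$ coefficients of $G$ are estimated.
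In the \emph{FIR structure} $A=1$ is known, and $d=n+1$. The scaling
ambiguity between $G$ and $\wp$ is removed by a constraint
$\sum_k\upsilon_k\alpha_k=1$ with a known vector $\gup$. As usual in input
design, everything is evaluated at the true parameters, which the designer
knows. The degree of the true $\wp$ is denoted by $\ell\le m$.

\begin{Asm}
\label{ASM}
The true $G$ is stable and nonzero. In the rational structure the
polynomials $z^nA$ and $z^nB$ are coprime. Moreover
$\sum_k k\upsilon_k\alpha_k\ne0$.
\end{Asm}

These are the identifiability conditions of \cite{MS}, and they are in
force throughout. The information matrix per sample has size $m+d$. It is
\begin{equation}
\bJ(u)=\Ex\{\mathbf{v}_t\mathbf{v}_t\T\},\qquad
\mathbf{v}_t=\begin{bmatrix}\mathbf{L}\mathbf{z}(w(t))\\
\wp'(w(t))\,\mathbf{x}(t)\end{bmatrix},\qquad
\mathbf{z}(w)=[\,1\ \ w\ \cdots\ w^m\,]\T .
\label{J}
\end{equation}
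Here the rows of $\mathbf{L}$ are a basis of $\gup^\perp$, and
$\mathbf{x}(t)$ is the gradient of $w(t)$ with respect to the $d$ linear
parameters.

An input is \emph{admissible} if it is strictly stationary and
$|u(t)|\le1$. A periodic sequence is regarded as stationary by giving it a
uniformly random shift. A concatenation of long experiments corresponds to
a random choice between stationary inputs. The D-efficiency of $u$ is
\[
\eff(u)=\left\{\frac{\det\bJ(u)}{\sup_{u'}\det\bJ(u')}\right\}^{1/(m+d)},
\]
where the supremum is over all admissible inputs.

Let $h_0,h_1,\ldots$ be the impulse response of $G$. We write $\|G\|_1$ and
$\|G\|_2$ for its $\ell^1$ and $\ell^2$ norms, and $\|G\|_\infty$ for the
peak of the frequency response. We put
\[
\kappa=\|1/A^2\|_1 ,
\]
so that $\kappa=1$ whenever the true system is FIR.

\subsection{Main theoretical results}
\label{MAIN}

Gaussian inputs are not admissible, but they have bounded substitutes.
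Put $\sigma_0=1/(16m)$. Let $\eta$ and $\xi(t)$, $t\in\Z$, be independent
random variables, each distributed according to the $(m+1)$-point
Gauss--Hermite rule for $N(0,\sigma_0)$. For an admissible $u$ independent
of them, define the \emph{dithered input}
\begin{equation}
\bar u(t)=\eta\,u(t)+\xi(t).
\label{DITHER}
\end{equation}

\begin{Lem}
\label{LEM1}
The input $\bar u$ is admissible. The matrix $\bJ(\bar u)$ does not change
if $\eta$ and the $\xi(t)$ are replaced by independent $N(0,\sigma_0)$
variables.
\end{Lem}

\seeapp{APPA}

The scalar that governs the design is the following index, which measures
how strongly $u$ excites the slope of the nonlinearity:
\begin{equation}
b(u)=\sum_{k=1}^{\ell}k^2\alpha_k^2\,\Ex\{w(t)^{2k-2}\},\qquad
b_*=\sup_{u\ \mathrm{admissible}}b(u).
\label{B}
\end{equation}

\begin{Thm}
\label{THM1}
Consider either structure. There are a constant $C$, depending only on $m$
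and $\kappa$, and a number $\Delta>0$, independent of the input, such that
every admissible $u$ satisfies
\begin{equation}
\det\bJ(u)\le\Delta\,C^{m+d}\,b(u)^{d-1},\qquad
\det\bJ(\bar u)\ge\Delta\,C^{-(m+d)}\,b(u)^{d-1}.
\label{TWO}
\end{equation}
In particular, $\eff(\bar u)\ge C^{-2}\,b(u)/b_*$.
\end{Thm}

\seeapp{APPB}

\begin{Rem}
For Gaussian inputs, Theorem 2 of \cite{MS} exhibits in $\det\bJ$ the factor
$\beta^{2n}$, where $\beta=\Ex\{\wp'(w)^2\}$. In the rational structure
$d-1=2n$. Thus \eqref{TWO} says that a factor of the same kind controls the
optimum over all bounded inputs. For fixed $m$ and $\kappa$, the remaining
features of the input affect the optimum only by a constant factor per
parameter.
\end{Rem}

Two simple signals make $b(u)$ large. The first is a unit amplitude
sinusoid with uniformly random phase, at a frequency where
$|G|\ge\|G\|_\infty/2$. For the second, choose $N$ with
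$\sum_{\tau<N}|h_\tau|\ge\frac34\|G\|_1$, and take the $N$-periodic
sequence with $u(-\tau)=\operatorname{sign}h_\tau$ for $0\le\tau<N$. For an
FIR system we take $N=n+1$.

\begin{Thm}
\label{THM2}
Let $u$ be one of these two signals, chosen with equal probabilities. There
is a constant $c>0$, depending only on $m$ and $\kappa$, such that
\[
\eff(\bar u)\ge\begin{cases}c,&\ell\le2,\\
c\,N^{-(\ell-2)/(\ell-1)},&\ell\ge3.\end{cases}
\]
For an FIR system a suitable frequency can be found among $8n$ equally
spaced ones.
\end{Thm}

\seeapp{APPC}

To state the converse we must say what a design method returns. From now
on $m$, $\gup$ and the true $\wp$ are fixed. The data are the coefficients
of $G$, all listed as rational numbers in binary.

\begin{Defn}
A design method is called tractable if it runs in polynomial time and
returns a description of an admissible input from which the moments
$\Ex\{w^k\}$, $k\le2m-2$, can be computed to accuracy $2^{-j}$ in time
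polynomial in $j$ and in the size of the data.
\end{Defn}

Any polynomial time method that lists one period of its input, or a finite
mixture of such inputs, is tractable. For FIR systems the construction of
Theorem \ref{THM2} is tractable too, see Appendix \ref{APPC}. The next
lemma encodes a Boolean formula in a single filter.

\begin{Lem}
\label{LEM2}
Let $p\ge4$ be an even integer. There are a constant $\rho>1$ and an
algorithm with the following properties. Given a Boolean formula of size
$S$ and an integer $K\ge1$, it computes in time $(S+K)^{O(K)}$ a filter
$G=g_0+\cdots+g_nz^{-n}$ with rational coefficients, $g_n\ne0$, $n\ge2^K$
and $\|G\|_1\le n$, such that
\begin{enumerate}
\item[(i)] if the formula is unsatisfiable, every admissible input gives
$(\Ex\{w^p\})^{1/p}\le4$;
\item[(ii)] if it is satisfiable, some periodic input with values $\pm1$
gives $(\Ex\{w^p\})^{1/p}\ge\rho^K/8-1$.
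\end{enumerate}
\end{Lem}

\seeapp{APPD}

Our main result follows by combining this lemma with Theorem \ref{THM1}.

\begin{Thm}
\label{THM3}
Fix any true nonlinearity of degree $\ell\ge3$, and either model structure.
Consider the true systems with $A=1$.
\begin{enumerate}
\item[(a)] If a tractable method achieves $\eff(u)\ge c$ on all of them,
for some constant $c>0$, then $\mathrm{P}=\mathrm{NP}$.
\item[(b)] If a tractable method achieves
$\eff(u)\ge2^{-(\log n)^{1-\delta}}$ on all of them with $n$ large, for
some $\delta>0$, then satisfiability of formulas of size $S$ can be decided
in time $2^{(\log S)^{O(1)}}$.
\end{enumerate}
\end{Thm}

\seeapp{APPE}

Theorems \ref{THM2} and \ref{THM3} locate the threshold exactly.

\begin{Cor}
\label{COR}
Assume $\mathrm{P}\ne\mathrm{NP}$. FIR Wiener models with a fixed
nonlinearity admit a tractable design method with D-efficiency bounded
away from zero if and only if $\ell\le2$.
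\end{Cor}

The difficulty is not particular to the determinant. Consider any criterion
$\Phi$ with
\begin{equation}
\lambda_{\min}(\bJ)\le\Phi(\bJ)\le(\det\bJ)^{1/(m+d)}.
\label{PHI}
\end{equation}
This includes the E-criterion and the A-criterion
$(m+d)/\operatorname{tr}\bJ^{-1}$. Let $\Phi_*$ be the supremum of
$\Phi(\bJ(u))$ over admissible inputs.

\begin{Thm}
\label{THM4}
Consider the FIR structure with true nonlinearity $\wp(w)=w^m$, $m\ge3$,
where $\alpha_m=1$ is fixed and $\alpha_0,\ldots,\alpha_{m-1}$ are
estimated. Both parts of Theorem \ref{THM3} hold with $\eff(u)$ replaced by
$\Phi(\bJ(u))/\Phi_*$. They also hold for polynomial time algorithms that
only estimate the number $\Phi_*$ within the same factors.
\end{Thm}

\seeapp{APPF}

\begin{Rem}
The proofs of Theorems \ref{THM3} and \ref{THM4} compare the returned input
only with the dithered version of a $\pm1$ sequence. That signal takes
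values in an alphabet which depends only on $m$, and has nine levels when
$m=3$. Both theorems therefore remain true for multi-level design over
this alphabet.
\end{Rem}

\begin{Rem}
Suppose a method merely generates samples of an admissible input in
randomized polynomial time. On the filters of Lemma \ref{LEM2} we have
$|w|\le n$, so polynomially many independent runs estimate $\Ex\{w^p\}$
within $1$ with high probability. The proof of Theorem \ref{THM3}(a) then
gives $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{Rem}

\section{Conclusions}

Up to a constant factor, amplitude constrained D-optimal design for an FIR
Wiener model is the maximization of the scalar index \eqref{B}. For a
quadratic nonlinearity the index is a second moment, and a sinusoid nearly
maximizes it. From degree three on it contains a higher moment, and the
design is NP-hard to approximate within any constant factor.

The hardness is a worst case statement about systems of growing order. It
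does not exclude good designs for particular systems, and we have made no
effort to optimize the constants. Two questions remain. The first is to
close the gap between the polynomial loss in Theorem \ref{THM2} and the
almost polynomial loss in Theorem \ref{THM3}(b). The second is how far the
dependence of Theorem \ref{THM2} on $\kappa$ can be reduced.

\appendix

\section{Proof of Lemma \ref{LEM1}}
\label{APPA}

The $(m+1)$-point Gauss--Hermite rule for $N(0,1)$ has positive weights and
is exact for polynomials of degree at most $2m+1$. Its nodes are the
eigenvalues of the symmetric tridiagonal matrix with zero diagonal and
off-diagonal entries $\sqrt1,\ldots,\sqrt m$ \cite{Golub}. They therefore
have modulus at most $2\sqrt m$. Scaling by $\sqrt{\sigma_0}$ gives
$|\eta|,|\xi(t)|\le1/2$. Hence $|\bar u|\le1$, and $\bar u$ is clearly
stationary.

Condition on $u$. Each entry of $\mathbf{v}_t\mathbf{v}_t\T$ is a polynomial
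of degree at most $2m$ in linear forms of $\eta$ and the $\xi(\tau)$. By
stability these forms have absolutely summable coefficients, so we may
expand and take expectations term by term. Only moments of order at most
$2m$ of the individual variables occur, and these are the Gaussian moments.
\feop

\section{Proof of Theorem \ref{THM1}}
\label{APPB}

In this appendix and the next, $c$ and $C$ denote positive constants that
depend only on $m$ and $\kappa$. They may change from line to line.

\subsection{A change of coordinates}

Put $s=A^{-2}u$ and $\Bs=[\,s(t)\ \cdots\ s(t-d+1)\,]\T$. Then
$|s(t)|\le\kappa$ and $w(t)=\Bc\T\Bs$, where $\Bc$ is the coefficient vector
of $AB$. In the rational structure
\[
\frac{\partial w}{\partial a_k}=-z^{-k}Bs\quad(1\le k\le n),\qquad
\frac{\partial w}{\partial g_k}=z^{-k}As\quad(0\le k\le n).
\]
By coprimeness these $2n+1$ polynomials in $z^{-1}$ are linearly
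independent. So $\mathbf{x}(t)$ is an invertible linear function of $\Bs$.
In the FIR structure this is immediate.

Let the $d-1$ columns of $\bU$ be an orthonormal basis of $\Bc^\perp$. Then
$\wp'(w)\Bs$ is an invertible linear function of $w\wp'(w)$ and
$\wp'(w)\bU\T\Bs$. By the last condition in Assumption \ref{ASM}, the
polynomial $w\wp'(w)$ and the entries of $\mathbf{L}\mathbf{z}(w)$ form a
basis of the polynomials of degree at most $m$. Therefore
$\det\bJ=\Delta\det\tilde\bJ$, where $\Delta>0$ does not depend on the input
and $\tilde\bJ$ is the second moment matrix of
\[
\begin{bmatrix}\mathbf{z}(w/\|G\|_2)\\ \wp'(w)\bU\T\Bs\end{bmatrix}.
\]

\subsection{The upper bound}

The zeros of $A$ lie in the unit disc, so $\|A\|_\infty\le2^n$ and
$|\Bc|=\|A^2G\|_2\le4^n\|G\|_2$. Hence
\[
|w|/\|G\|_2\le\kappa\sqrt d\,4^n\le\kappa8^d .
\]
The product of the first $m+1$ diagonal entries of $\tilde\bJ(u)$ is thus at
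most $(\kappa8^d)^{m(m+1)}\le C^{m+d}$. The sum of the other $d-1$ diagonal
entries is at most
\[
\Ex\{\wp'(w)^2|\Bs|^2\}\le d\kappa^2m\,b(u).
\]
Their product is therefore at most $\{2\kappa^2m\,b(u)\}^{d-1}$. Hadamard's
inequality gives the first bound in \eqref{TWO}.

\subsection{The lower bound}

By Lemma \ref{LEM1} we may take $\eta$ and $\xi$ to be Gaussian. Let
$\bar\Bs,\bar w$ belong to $\bar u$, and let $\Bs,w$ belong to $u$. Write
$\Ex_u$ for expectation given $u$. Let $\GSg_0$ be the covariance matrix
that $\Bs$ has under white input of unit variance. Given $u$, the vector
$\bar\Bs$ is Gaussian with mean zero. Its covariance matrix and the variance
of $\bar w$ are
\begin{equation}
\GSg=\sigma_0(\GSg_0+\Bs\Bs\T),\qquad
\sigma=\sigma_0(\|G\|_2^2+w^2).
\label{COV}
\end{equation}
We use the decomposition from the proof of Theorem 1 in \cite{MS}. For
$\Bh\in\mathbb{R}^d$ write $\Bh\T\bar\Bs=\varrho\bar w+\zeta$, where, given
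$u$, the variable $\zeta$ has mean zero and is independent of $\bar w$.
For any polynomial $q$,
\begin{equation}
\Ex_u\{q(\bar w)+\wp'(\bar w)\Bh\T\bar\Bs\}^2
=\Ex_u\{q(\bar w)+\varrho\bar w\wp'(\bar w)\}^2
+\Ex_u\{\wp'(\bar w)^2\}\,\Ex_u\{\zeta^2\}.
\label{SPLIT}
\end{equation}
The moment matrix of $N(0,1)$ is positive definite, so
\begin{equation}
\Ex_u\Big\{\sum_{k=0}^mq_k\bar w^k\Big\}^2\ge c\sum_{k=0}^mq_k^2\sigma^k .
\label{EQUIV}
\end{equation}
Apply this to $\wp'$ and use $\sigma\ge\sigma_0w^2$. We get
$\Ex\{\wp'(\bar w)^2\}\ge c\,b(u)$.

Let $\mathbf{O}=[\,\Bc/|\Bc|\ \ \bU\,]$, and let $\GSg_\perp$ be the Schur
complement of the first diagonal entry of $\mathbf{O}\T\GSg_0\mathbf{O}$.
For $\Bh=\bU\mathbf{y}$, \eqref{COV} gives
\[
\Ex_u\{\zeta^2\}
=\min_\varrho\,(\Bh-\varrho\Bc)\T\GSg(\Bh-\varrho\Bc)
\ge\sigma_0\,\mathbf{y}\T\GSg_\perp\mathbf{y}.
\]
Drop the first term on the right of \eqref{SPLIT}, average over $u$, and
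minimize over $q$ of degree at most $m$. This shows that the Schur
complement of the leading $(m+1)\times(m+1)$ block $\GLm$ of
$\tilde\bJ(\bar u)$ is at least $c\,b(u)\GSg_\perp$. Hence
\begin{equation}
\det\tilde\bJ(\bar u)\ge\det\GLm\;\{c\,b(u)\}^{d-1}\det\GSg_\perp .
\label{LOW}
\end{equation}

It remains to bound the two determinants. The matrix $\GLm$ is an average of
moment matrices of centered Gaussian variables with variances
$\tilde\sigma=\sigma/\|G\|_2^2\ge\sigma_0$. Each has determinant
$\prod_{k=0}^mk!\,\tilde\sigma^k\ge c$. Concavity of $\log\det$ gives
$\det\GLm\ge c$.

The impulse response of $A^{-2}$ starts with $1$. Under white input, each
sample of $s$ therefore has linear prediction error variance at least one,
given the earlier samples. So $\det\GSg_0\ge1$. Also
$\GSg_0\le\kappa^2\mathbf{I}$. Thus
\[
\det\GSg_\perp=\frac{|\Bc|^2\det\GSg_0}{\Bc\T\GSg_0\Bc}\ge\kappa^{-2},
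\]
and \eqref{LOW} gives the second bound in \eqref{TWO}. Together the two
bounds yield
\[
\eff(\bar u)\ge C^{-2}\{b(u)/b_*\}^{(d-1)/(m+d)}\ge C^{-2}b(u)/b_* .
\]
\feop

\section{Proof of Theorem \ref{THM2}}
\label{APPC}

The term $k=1$ of \eqref{B} is the same for all inputs. Let
$2\le k\le\ell$ and $p=2k-2$. Every admissible input satisfies
\begin{equation}
\Ex\{w^p\}\le\|G\|_1^{p-2}\,\Ex\{w^2\}\le\|G\|_1^{p-2}\|G\|_\infty^2 .
\label{MOM}
\end{equation}
The sinusoid gives $\Ex\{w^2\}\ge\|G\|_\infty^2/8$, and hence
$\Ex\{w^p\}\ge8^{-p/2}\|G\|_\infty^p$. The periodic sequence gives
$w\ge\|G\|_1/2$ at least once per period, and hence
$\Ex\{w^p\}\ge2^{-p}\|G\|_1^p/N$. The larger of two numbers is at least
their geometric mean with weights $2/p$ and $1-2/p$. So the mixture gives
\[
\Ex\{w^p\}\ge c\,\|G\|_\infty^2\|G\|_1^{p-2}N^{-(k-2)/(k-1)} .
\]
Compare this with \eqref{MOM} term by term in \eqref{B}, and apply Theorem
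\ref{THM1}.

For an FIR system, Bernstein's inequality bounds the derivative of the
frequency response by $n\|G\|_\infty$. So one of $8n$ equally spaced
frequencies has $|G|\ge(1-\pi/8)\|G\|_\infty>0.6\|G\|_\infty$, which leaves
room for rounding errors. Finally, for $j\le m$ we have
$\Ex\{\bar w^{2j-1}\}=0$ and $\Ex\{\bar w^{2j}\}=(2j-1)!!\,\Ex\{\sigma^j\}$,
with $\sigma$ as in \eqref{COV}. These moments are computable in polynomial
time for both signals, so the method is tractable.
\feop

\section{Proof of Lemma \ref{LEM2}}
\label{APPD}

Write $p=2r$. Functions on finite sets are complex valued, and their norms
$\|\cdot\|_p$ and inner products refer to the uniform probability measure.
A convolution with kernel $\gamma$ on a finite abelian group is the map
$f\mapsto\sum_y\gamma(y)f(\,\cdot-y)$. We first build a convolution with many
inputs and a constant gap. We then amplify the gap, merge the inputs into
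one, and pass to an FIR filter.

\subsection{A convolution with many inputs}

We use the PCP theorem \cite{AS,ALMSS} in the following form. There are a
rational $\varepsilon_0\in(0,1)$ and a polynomial time map from Boolean
formulas to 3CNF formulas that preserves satisfiability, such that the image
of an unsatisfiable formula has at least a fraction $\varepsilon_0$ of false
clauses under every assignment.

Apply this map, and then the standard reduction to one-in-three
satisfiability, which goes back to \cite{Schaefer}. There is a vertex for
each literal. For each clause $l_1\vee l_2\vee l_3$ we add four new vertices
$o_1,\ldots,o_4$ and the six edges
\[
\{l_1,\bar l_1\},\quad\{l_2,\bar l_2\},\quad\{l_3,\bar l_3\},\quad
\{\bar l_1,o_1,o_2\},\quad\{l_2,o_2,o_3\},\quad\{\bar l_3,o_3,o_4\}.
\]
Edges are counted with multiplicity. Say that a vertex set $X$ \emph{hits}
an edge if it contains exactly one of its vertices. A choice of literals
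that hits the first three edges extends to a set that hits all six if and
only if it contains some $l_i$. So in the satisfiable case some $X$ hits
every edge. In the unsatisfiable case every $X$ fails to hit at least a
fraction $\varepsilon=\varepsilon_0/6$ of the edges.

Both properties persist if we take $N_0$ disjoint copies. Put
\[
\lambda=(r!)^{1/p}(1-\varepsilon/128)^{1/2},\qquad
\rho=\frac{(1-r^2/N_0)^{1/p}}{(1-\varepsilon/128)^{1/2}},
\]
and choose the constant $N_0>r^2$ so large that $\rho>1$. Note that
$\lambda>1$, since $(r!)^{1/p}\ge2^{1/4}$. Discard isolated vertices. Let
$V=\{1,\ldots,|V|\}$ be the resulting vertex set, $\Ed$ the list of edges,
and $D_v$ the degree of $v$. Then $D_v\le|\Ed|/N_0$.

Next we give each vertex a frequency. Put $Q=r|V|^r+1$ and
\[
\theta_v=\sum_{i=1}^rv^iQ^{i-1}.
\]
A sum of $r$ such numbers is less than $Q^r$. Its digits in base $Q$ are the
first $r$ power sums of the vertices, so it determines them as a multiset.
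By padding, the same holds for sums of fewer terms. Let $q>Q^r$ be a prime,
and put $\chi_v(y)=\exp(2\pi\mathrm{i}\theta_vy/q)$ on $\Z_q$. Expanding the
$r$-th power and using orthogonality, we get for all complex $\mu_v$
\begin{equation}
\Big\|\sum_v\mu_v\chi_v\Big\|_p^p
=\sum_{\sum_vk_v=r}\Big(\frac{r!}{\prod_vk_v!}\Big)^2\prod_v|\mu_v|^{2k_v}
\le r!\Big(\sum_v|\mu_v|^2\Big)^r .
\label{SIDON}
\end{equation}

For a function $F=(F_e)_{e\in\Ed}$ on $\Ed\times\Z_q$ define
\begin{equation}
P_qF=\sum_v\mu_v\chi_v,\qquad
\mu_v=(|\Ed|D_v)^{-1/2}\sum_{e\ni v}\langle F_e,\chi_v\rangle .
\label{PQ}
\end{equation}
Thus $P_qF$ is a sum of convolutions of the $F_e$, with kernels of modulus
at most $3/q\le1$.

\begin{Lem}
\label{LEM3}
In the satisfiable case there is an $F$, each of whose components is one of
the $\chi_v$, with $\|P_qF\|_p\ge\rho\lambda$. In the unsatisfiable case
$\|P_qF\|_p\le\lambda\|F\|_p$ for every $F$.
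\end{Lem}

\noindent{\bf Proof:}
Suppose $X$ hits every edge. Put $F_e=\chi_v$, where $v$ is the vertex of
$e$ in $X$. Then $\mu_v^2=D_v/|\Ed|$ on $X$, and $\mu_v=0$ elsewhere. The
$\mu_v^2$ form a probability distribution with masses at most $1/N_0$. In
the sum in \eqref{SIDON}, the terms with all $k_v\le1$ add up to $r!$ times
the probability that $r$ independent samples from this distribution are
distinct. That probability is at least $1-r^2/N_0$, which proves the first
claim.

Now let the formula be unsatisfiable. Take any $\nu_v$ with
$\sum_vD_v|\nu_v|^2=|\Ed|$, and define $\psi=(\psi_e)$ by
$\psi_e=\sum_{v\in e}\nu_v\chi_v$. Then $\|\psi\|_2=1$. Let
$X=\{v:|\nu_v|>1/2\}$. We claim that
\begin{equation}
\big\||\psi_e|-1\big\|_2\ge1/8\quad\text{if $X$ does not hit $e$.}
\label{FLAT}
\end{equation}
If $e$ has no vertex in $X$, then $\|\psi_e\|_2\le\sqrt3/2<7/8$, and
\eqref{FLAT} follows. Otherwise $e$ has at least two vertices in $X$. Let
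$v$ maximize $|\nu_v|$ on $e$, and let $v'$ be another vertex of $e\cap X$.
Since sums of two frequencies are distinct, the Fourier coefficient of
$|\psi_e|^2-1$ at $\theta_v-\theta_{v'}$ is $\nu_v\bar\nu_{v'}$. By the
Cauchy--Schwarz inequality,
\[
\frac{|\nu_v|}{2}\le\big\||\psi_e|^2-1\big\|_1
\le\big\||\psi_e|-1\big\|_2\,(\|\psi_e\|_2+1)
\le\big\||\psi_e|-1\big\|_2\,(\sqrt3+2)|\nu_v| .
\]
This proves \eqref{FLAT}. Averaging over the edges gives
\[
2-2\|\psi\|_1=\big\||\psi|-1\big\|_2^2\ge\varepsilon/64 .
\]
By H\"older's inequality,
$\|\psi\|_{4/3}\le\|\psi\|_1^{1/2}\|\psi\|_2^{1/2}
\le(1-\varepsilon/128)^{1/2}$. Hence, by \eqref{PQ},
\[
\Big|\sum_v\mu_v\bar\nu_v(D_v/|\Ed|)^{1/2}\Big|
=|\langle F,\psi\rangle|\le\|F\|_4\|\psi\|_{4/3}
\le(1-\varepsilon/128)^{1/2}\|F\|_p .
\]
The vector with entries $\nu_v(D_v/|\Ed|)^{1/2}$ is an arbitrary unit
vector. So the right side bounds $(\sum_v|\mu_v|^2)^{1/2}$, and
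\eqref{SIDON} completes the proof.
\feop

\subsection{Amplification of the gap}

Let $q_1<\cdots<q_K$ be the first $K$ primes above $\max(Q^r,|\Ed|)$. Put
\[
Y=\Z_{q_1}\times\cdots\times\Z_{q_K},\qquad M=|\Ed|^K,\qquad
P=P_{q_1}\otimes\cdots\otimes P_{q_K}.
\]
Number the elements of $\Ed^K$ by $j=0,\ldots,M-1$. Then
$PF=\sum_jP^{(j)}F_j$, where each $P^{(j)}$ is a convolution on $Y$ with a
kernel of modulus at most one.

In the unsatisfiable case, apply Lemma \ref{LEM3} to one factor at a time,
with the other variables held fixed. This gives
\begin{equation}
\|PF\|_p^p\le\frac{\lambda^{Kp}}{M}\sum_j\|F_j\|_p^p
\quad\text{for every }F.
\label{NO}
\end{equation}
In the satisfiable case, let $F^*$ be the tensor product of the functions
supplied by Lemma \ref{LEM3}. Then
\begin{equation}
|F^*|\equiv1,\qquad\|PF^*\|_p\ge(\rho\lambda)^K .
\label{YES}
\end{equation}

\subsection{Reduction to one input}

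We give each of the $M$ inputs its own time slot and its own chirp. Let $R$
be the first prime above $\max(M,q_K)$, and let
$\varpi=\exp(2\pi\mathrm{i}/R)$. For $j=0,\ldots,M-1$ let $H_j$ be the
convolution on $\Z_R$ with kernel $\varpi^{(j+1)\tau^2}$. The following
estimate rests on the well known fourth moment identity for the parabola
over a finite field, see \cite{MT}. Its constant does not depend on $M$.

\begin{Lem}
\label{LEM4}
Every function $\phi$ on $\Z_R$ satisfies
\[
\sum_{j,\tau}|H_j\phi(\tau)|^p\le2^{p/4}R^{p-1}\sum_\tau|\phi(\tau)|^p .
\]
\end{Lem}

\noindent{\bf Proof:}
We have $|H_j\phi(\tau)|=|\sum_x\varpi^{ax^2+a'x}\phi(x)|$ with $a=j+1$ and
$a'=-2a\tau$. Distinct pairs $(j,\tau)$ give distinct pairs $(a,a')$ modulo
$R$. Sum the fourth powers over all $(a,a')\in\Z_R^2$. Only quadruples with
$x_1+x_2=x_3+x_4$ and $x_1^2+x_2^2=x_3^2+x_4^2$ survive. As $R$ is an odd
prime, they satisfy $\{x_1,x_2\}=\{x_3,x_4\}$. Hence
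\[
\sum_{j,\tau}|H_j\phi(\tau)|^4\le2R^2\Big(\sum_x|\phi(x)|^2\Big)^2 .
\]
Since $p\ge4$, the sum of $p$-th powers is at most the left side raised to
the power $p/4$. Finally $(\sum|\phi|^2)^{p/2}\le R^{p/2-1}\sum|\phi|^p$.
\feop

On the group $\Z_M\times\Z_R\times Y$ define
\[
(Tf)(k,\tau,\cdot)=\sum_{j=0}^{M-1}P^{(j)}\big[(H_jf)(k-j,\tau,\cdot)\big],
\]
where $H_j$ acts on the second variable. This is a convolution. Its kernel
at $(j,\tau,y)$ is the product of the kernels of $H_j$ and $P^{(j)}$, so it
has modulus at most one. Put
\[
\Theta=\lambda^K(R^{p-1}/M)^{1/p}\ge1 .
\]

In the unsatisfiable case, use \eqref{NO} for each $(k,\tau)$. Then shift
the index $k$, and use Lemma \ref{LEM4} for each $(k,y)$. This gives
\[
\sum_{k,\tau}\|(Tf)(k,\tau,\cdot)\|_p^p
\le\frac{\lambda^{Kp}}{M}\sum_{k,j,\tau}\|(H_jf)(k,\tau,\cdot)\|_p^p
\le2^{p/4}\Theta^p\sum_{k,\tau}\|f(k,\tau,\cdot)\|_p^p ,
\]
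that is, $\|Tf\|_p\le2^{1/4}\Theta\|f\|_p$.

In the satisfiable case, put
$f^*(-j,\tau,y)=\varpi^{-(j+1)\tau^2}F^*_j(y)$. Then $|f^*|\equiv1$ and
$(Tf^*)(0,0,\cdot)=R\,PF^*$. Keeping only this one of the $MR$ values of
$(k,\tau)$, we obtain from \eqref{YES}
\[
\|Tf^*\|_p\ge(MR)^{-1/p}R(\rho\lambda)^K=\rho^K\Theta .
\]

We now make the kernel real. Let $\bar T$ have the conjugate kernel, so that
$\bar Tf=\overline{T\bar f}$ and $\bar T$ has the same norm as $T$. Put
$T_0=(T+\bar T)/(4\Theta)$. In the first coordinate of $Y$, the conjugate of
$f^*$ contains only frequencies $-\theta_v$, while $T$ passes only
frequencies $\theta_{v'}$. These are different, because
$0<\theta_v+\theta_{v'}<q_1$. Hence $\bar Tf^*=0$ and
$\|T_0f^*\|_p\ge\rho^K/4$. The real or the imaginary part of $f^*$ achieves
at least half of this value. A convex function on a cube attains its maximum
at a vertex, so some function with values $\pm1$ does at least as well.

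The numbers $M,R,q_1,\ldots,q_K$ are pairwise coprime. Our group is
therefore the cyclic group $\Z_L$ with $L=MRq_1\cdots q_K$. We have obtained
a convolution $T_0$ on $\Z_L$, with a real kernel $\gamma$ of modulus at most
one, such that
\begin{equation}
\begin{aligned}
&\text{unsatisfiable:}&&\|T_0f\|_p\le\|f\|_p\ \text{ for every complex }f,\\
&\text{satisfiable:}&&\|T_0f\|_p\ge\rho^K/8\ \text{ for some }f
\text{ with values }\pm1 .
\end{aligned}
\label{CYC}
\end{equation}

\subsection{Passage to an FIR filter}

We use a triangular window, as in classical multiplier transference
\cite{Jodeit}. Extend $\gamma$ periodically and put
\[
W(\tau)=\max\{0,1-|\tau-L|/L\},\qquad g^0_\tau=W(\tau)\gamma(\tau),\qquad
n=2L .
\]
Let $w^0$ be the output of the filter with impulse response $g^0$. The
translates of $W$ by multiples of $L$ sum to one. So $w^0=T_0u$ for every
$L$-periodic $u$. In the satisfiable case, \eqref{CYC} then supplies a
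periodic $\pm1$ input with $(\Ex|w^0|^p)^{1/p}\ge\rho^K/8$.

Consider the unsatisfiable case, and any sequence with $|u|\le1$. We have
$W(\tau)=\int\mathrm{e}^{\mathrm{i}\omega(\tau-L)}\,\mathrm{d}\Pi(\omega)$,
where $\Pi$ is the probability measure whose density is the Fej\'er kernel.
For $0\le t<L$ the value $w^0(t)$ involves only $u(\tau)$ with
$-2L\le\tau<L$. Hence
\[
w^0(t)=\int\mathrm{e}^{\mathrm{i}\omega(t-L)}(T_0U_\omega)(t)\,
\mathrm{d}\Pi(\omega),\qquad
U_\omega(\tau)=\sum_{j=0}^2\mathrm{e}^{-\mathrm{i}\omega(\tau-jL)}u(\tau-jL),
\quad0\le\tau<L .
\]
Since $|U_\omega|\le3$, Minkowski's inequality and \eqref{CYC} give
$L^{-1}\sum_{t=0}^{L-1}|w^0(t)|^p\le3^p$. By stationarity, every admissible
input has $(\Ex|w^0|^p)^{1/p}\le3$.

Finally, round $g^0_0,\ldots,g^0_n$ to rational numbers $g_\tau$ with
$\sum_\tau|g_\tau-g^0_\tau|\le1$ and $g_n\ne0$. Then $|w-w^0|\le1$, which
gives (i) and (ii). Also $\|G\|_1\le L+1\le n$ and $n\ge2^K$. By Chebyshev's
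estimates the $q_i$ are polynomially bounded in $S+K$, and
$R\le2\max(M,q_K)$. So $L=(S+K)^{O(K)}$. Each $g^0_\tau$ is an explicit
expression in roots of unity and radicals, and is needed only to accuracy
of order $1/L$. The running time is therefore polynomial in $L$ and $S$.
\feop

\section{Proof of Theorem \ref{THM3}}
\label{APPE}

Here the constants may depend on the fixed $m$ and $\wp$. Put
$p=2\ell-2\ge4$. From \eqref{B}, every admissible input satisfies
\begin{equation}
c\,\Ex\{w^p\}\le b(u)\le C\,(1+\Ex\{w^p\}).
\label{BP}
\end{equation}
Given a formula, construct $G$ by Lemma \ref{LEM2}, with $K$ large. Since
$g_n\ne0$, Assumption \ref{ASM} holds in both structures. We also have
$\kappa=1$ and $d\ge m+2$. Run the design method on $G$. Let $u$ be the input
it returns, let $w=Gu$, and suppose that
\begin{equation}
\eff(u)\ge\rho^{-K}.
\label{GOOD}
\end{equation}

If the formula is unsatisfiable, then $\Ex\{w^p\}\le4^p$. If it is
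satisfiable, let $u_1$ be the input in Lemma \ref{LEM2}(ii). Then
$b(u_1)\ge c\rho^{Kp}$ by \eqref{BP}. Since $\bar u_1$ is admissible, Theorem
\ref{THM1} gives
\[
\rho^{-K}\le\left\{\frac{\det\bJ(u)}{\det\bJ(\bar u_1)}\right\}^{1/(m+d)}
\le C\left\{\frac{b(u)}{b(u_1)}\right\}^{(d-1)/(m+d)} .
\]
The last exponent lies between $1/2$ and $1$. Hence
$b(u)\ge c\rho^{-2K}b(u_1)$, and by \eqref{BP}
\[
1+\Ex\{w^p\}\ge c\rho^{K(p-2)} .
\]
For all $K$ above some constant, this forces $\Ex\{w^p\}\ge4^p+3$. Computing
$\Ex\{w^p\}$ within $1$ then decides the formula, in total time
$(S+K)^{O(K)}$.

For (a), a sufficiently large constant $K$ ensures \eqref{GOOD}, and the
time is polynomial. For (b), we may assume $\delta<1$. Take
$a=\lceil1/\delta\rceil$ and $K=\lceil\log S\rceil^a$. Then
$\log n=O((\log S)^{a+1})$, and $(a+1)(1-\delta)<a$. So
$(\log n)^{1-\delta}=o(K)$, and \eqref{GOOD} holds for large $S$. The time is
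$2^{O((\log S)^{a+1})}$.
\feop

\section{Proof of Theorem \ref{THM4}}
\label{APPF}

Put $p=2m-2$, and first consider any nonzero FIR system with
$\|G\|_1\le1$. The entries of $\mathbf{v}_t$ are $1,w,\ldots,w^{m-1}$ and
$mw^{m-1}u(t-k)$ for $0\le k\le n$. Since $|w|\le1$, Hadamard's inequality
and \eqref{PHI} give
\begin{equation}
\Phi(\bJ(u))\le Z(u):=\big(m^2\,\Ex\{w^p\}\big)^{d/(m+d)} .
\label{Z}
\end{equation}

For a lower bound we return to \eqref{COV}, where now $\GSg_0=\mathbf{I}$ and
$\sigma\le2\sigma_0\le1$. Let $q$ have degree less than $m$, with coefficient
vector $\mathbf{q}$. By \eqref{EQUIV}, the expression \eqref{SPLIT} is at
least
\[
c\Big(\sum_{k<m}q_k^2\sigma^k+\varrho^2\sigma^m
+\sigma^{m-1}\Ex_u\{\zeta^2\}\Big)
\ge c\,\sigma^{m-1}\big(|\mathbf{q}|^2+\Bh\T\GSg\Bh\big).
\]
Here we used $\varrho^2\sigma+\Ex_u\{\zeta^2\}=\Bh\T\GSg\Bh$. Now
$\GSg\ge\sigma_0\mathbf{I}$ and $\sigma\ge\sigma_0w^2$. Averaging over $u$,
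we find that every admissible $u$, with $w=Gu$, satisfies
\begin{equation}
\Phi_*\ge\lambda_{\min}(\bJ(\bar u))\ge c\,\Ex\{w^p\}.
\label{EMIN}
\end{equation}

Apply these bounds to the filter of Lemma \ref{LEM2} divided by $n$. In the
unsatisfiable case $\Ex\{w^p\}\le(4/n)^p$ for all admissible inputs. Since
$n^{pm/(m+d)}$ is bounded, \eqref{Z} gives
\[
\Phi_*\le\sup_uZ(u)\le Cn^{-p}.
\]
In the satisfiable case, for large $K$, \eqref{EMIN} gives
$\Phi_*\ge c\rho^{Kp}n^{-p}$. An estimate of $\Phi_*$ within a factor
$\rho^K$ therefore decides the formula, once $K$ exceeds a constant. So does
an input with $\Phi(\bJ(u))\ge\rho^{-K}\Phi_*$, because in the satisfiable
case it has $Z(u)\ge c\rho^{K(p-1)}n^{-p}$, and $Z(u)$ can be computed from
its description. The choices of $K$ made in Appendix \ref{APPE} complete the
proof.
\feop

\begin{thebibliography}{99}

\bibitem{ALMSS}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy.
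Proof verification and the hardness of approximation problems.
{\em Journal of the ACM}, 45:501--555, 1998.

\bibitem{AS}
S.~Arora and S.~Safra.
Probabilistic checking of proofs: a new characterization of NP.
{\em Journal of the ACM}, 45:70--122, 1998.

\bibitem{Bhaskara}
A.~Bhaskara and A.~Vijayaraghavan.
Approximating matrix $p$-norms.
In {\em ACM-SIAM Symposium on Discrete Algorithms}, 2011. arXiv:1001.2613.

\bibitem{Bhattiprolu}
V.~Bhattiprolu, M.~Ghosh, V.~Guruswami, E.~Lee, and M.~Tulsiani.
Inapproximability of matrix $p\to q$ norms. arXiv:1802.07425, 2018.

\bibitem{Briet}
J.~Bri\"et, O.~Regev, and R.~Saket.
Tight hardness of the non-commutative Grothendieck problem.
In {\em IEEE Symposium on Foundations of Computer Science}, 2015.

\bibitem{DeCock}
A.~De~Cock, M.~Gevers, and J.~Schoukens.
D-optimal input design for nonlinear FIR-type systems: a dispersion-based
approach. {\em Automatica}, 73:88--100, 2016.

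\bibitem{Forgione}
M.~Forgione, X.~Bombois, P.~M.~J. Van~den Hof, and H.~Hjalmarsson.
Experiment design for parameter estimation in nonlinear systems based on
multilevel excitation. In {\em European Control Conference}, 2014.

\bibitem{Gevers}
M.~Gevers, M.~Caenepeel, and J.~Schoukens.
Experiment design for the identification of a simple Wiener system.
In {\em IEEE Conference on Decision and Control}, pages 7333--7338, 2012.

\bibitem{Golub}
G.~H. Golub and J.~H. Welsch.
Calculation of Gauss quadrature rules.
{\em Mathematics of Computation}, 23:221--230, 1969.

\bibitem{Hendrickx}
J.~M. Hendrickx and A.~Olshevsky.
Matrix $p$-norms are NP-hard to approximate if $p\ne1,2,\infty$.
{\em SIAM Journal on Matrix Analysis and Applications}, 31:2802--2812, 2010.

\bibitem{Jansson}
H.~Jansson and H.~Hjalmarsson.
Input design via LMIs admitting frequency-wise model specifications in
confidence regions.
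{\em IEEE Transactions on Automatic Control}, 50:1534--1549, 2005.

\bibitem{Jodeit}
M.~Jodeit.
Restrictions and extensions of Fourier multipliers.
{\em Studia Mathematica}, 34:215--226, 1970.

\bibitem{Larsson}
C.~A. Larsson, H.~Hjalmarsson, and C.~R. Rojas.
On optimal input design for nonlinear FIR-type systems.
In {\em IEEE Conference on Decision and Control}, pages 7220--7225, 2010.

\bibitem{MS}
K.~Mahata and J.~Schoukens.
Gaussian information matrix for Wiener model identification.
arXiv:1510.03013, 2015.

\bibitem{MSD}
K.~Mahata, J.~Schoukens, and A.~De~Cock.
Information matrix and D-optimal design with Gaussian inputs for Wiener
model identification. {\em Automatica}, 69:65--77, 2016.

\bibitem{Manchester}
I.~R. Manchester.
Input design for system identification via convex relaxation.
arXiv:1009.5614, 2010.

\bibitem{MT}
G.~Mockenhaupt and T.~Tao.
Restriction and Kakeya phenomena for finite fields.
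{\em Duke Mathematical Journal}, 121:35--74, 2004.

\bibitem{Schaefer}
T.~J. Schaefer.
The complexity of satisfiability problems.
In {\em ACM Symposium on Theory of Computing}, pages 216--226, 1978.

\bibitem{Roadmap}
J.~Schoukens and L.~Ljung.
Nonlinear system identification: a user-oriented roadmap.
arXiv:1902.00683, 2019.

\bibitem{Umenberger}
J.~Umenberger and T.~B. Sch\"on.
Nonlinear input design as optimal control of a Hamiltonian system.
arXiv:1903.02250, 2019.

\bibitem{Valenzuela}
P.~E. Valenzuela, C.~R. Rojas, and H.~Hjalmarsson.
Optimal input design for non-linear dynamic systems: a graph theory
approach.
In {\em IEEE Conference on Decision and Control}, pages 5740--5745, 2013.

\end{thebibliography}
\end{document}
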